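# A convex-graph proof for reverse McCormick propagation

Claude

*Autonomous unpublished manuscript*

**Abstract** Reverse McCormick propagation, due to Wechsung, Scott, Watson and Barton, computes convex and concave relaxations of set-valued mappings defined by factorable constraints. Here, a short self-contained proof of its correctness is given. Once the interval bounds are fixed, each explicit rule of the method is built from intersections and from images under convex relations. It therefore preserves convex sets that enclose the feasible points. The proof requires valid range bounds and relaxations of the univariate functions. It covers the explicit reverse updates as well as arbitrary coherently concave, inclusion monotonic reverse updates. The resulting relaxations take infinite values where infeasibility is detected. Inclusion monotonicity of the explicit rules, on which the original proof depends, is not used. It is derived separately under additional assumptions.

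**Keywords** Constraint propagation · Global optimization · McCormick relaxations · Convex set-valued mappings

**Mathematics Subject Classification** 49M20 · 65K05 · 90C26

## 1 Introduction

A system of constraints in variables $(z,p)$ assigns to each $p$ the set $X(p)$ of feasible $z$. Interval propagation encloses all of these sets in one box. Wechsung et al. [12] obtain convex lower bounds and concave upper bounds that depend on $p$, by passing McCormick relaxations forward and then backward through the graph of the constraints. Their main theorem states that this procedure is a relaxation function [12, Theorem 8], and hence that it relaxes $X$ [12, Theorem 9]. This paper gives a simpler proof of both statements for the same algorithm.

### 1.1 Review of related work

McCormick [4] introduced the rules for relaxing sums, products and univariate compositions. Scott et al. [8] made them composable. Scott [7] developed the calculus of McCormick objects, including coherent concavity and the cut operation, in which [12] is written. The forward–backward sweep originates in interval constraint propagation [2,11], where operations are treated as relations acting on boxes [1].

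The closest precedents for the present argument are the following. Tsoukalas and Mitsos [10] expressed the forward composition rule as a partial minimization and interpreted it as a decomposition of the auxiliary variable method. Lemma 2 below takes their point of view. Cao and Khan [3] relaxed implicit functions by optimizing over a convex relaxation of the constraints, with infinite values at infeasible parameters. Their relaxations, like those of Stuber et al. [9], come from a different construction than that of [12]. Ye and Scott [13] modified the forward rules so that convexity survives when the two relaxations cross. Finally, set-valued mappings with convex graphs are classical [5,6], and no novelty is claimed for Lemma 1.

### 1.2 Replacing inclusion monotonicity with convex graphs

The proof in [12] tracks enclosure, inclusion monotonicity and coherent concavity separately. These properties of the forward rules are imported from [7]. For the reverse updates they are established in seventeen lemmas [12, Lemmas 3–19]. The propagation is then shown to be exact on degenerate arguments, and the theorem follows from a further result in [7].

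Here, a single invariant is carried through the forward and the reverse pass. The explicit rules are never compared on different boxes, and degenerate arguments play no role. The only outside facts needed are elementary properties of convex sets.

Section 2 outlines the argument. Section 3 fixes the definitions and treats the forward rules. Section 4 proves the main theorem and ends with a supplement on inclusion monotonicity. Section 5 applies the theorem to constraint satisfaction problems (CSPs), and Sect. 6 concludes.

## 2 Proof description

Fix the input boxes and let $p$ vary. Every interval bound computed by the method is then constant, and so is every case distinction in its formulas. For each factor, the region between its two relaxations is a subset of $(p,\text{value})$-space. The invariant is that *this region is convex and contains the values of the factor at all feasible points*.

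A forward rule forms images of such regions under fixed convex sets and intersects them, which preserves the invariant. A reverse update mostly applies forward rules to an identity that holds at feasible points, such as $v=(v+w)-w$. An empty relaxation is just an empty slice of a convex set.

## 3 Preliminary definitions and results

The definitions in Sects. 3.1 and 3.2 are those of [7,12], in condensed form.

### 3.1 Factorable functions

Let $\mathscr L$ be a library of univariate functions. A *computational sequence* has factors $v_k(x)=x_k$ for $k\le n_i$ and
$$v_k=o_k(\pi_k(v_1,\dots,v_{k-1})),\qquad n_i<k\le n_f,$$
where $o_k$ is $+$, $\times$ or an element of $\mathscr L$, and $\pi_k$ selects its operands. A further selection $\pi_o$ defines $F=\pi_o(v_1,\dots,v_{n_f}):D\to\mathbb R^{n_o}$, where $D$ is the set on which all factors are defined.

**Assumption 1** For each $u\in\mathscr L$ and each nonempty compact interval $\boldsymbol x$ in its domain, the following are given:

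- a compact interval $u(\boldsymbol x)$ containing the range of $u$ on $\boldsymbol x$;
- a convex function $\check u$ and a concave function $\hat u$ on $\boldsymbol x$ with $\check u\le u\le\hat u$;
- a minimizer $x^{\min}\in\boldsymbol x$ of $\check u$ and a maximizer $x^{\max}\in\boldsymbol x$ of $\hat u$.

This is implied by Assumptions 1 and 2 of [12]. Negation, the reciprocal and roots are taken to be library functions wherever they occur.

### 3.2 McCormick analysis

A *box* is a product of closed intervals, which may be unbounded or empty. A *McCormick object* $\mathscr X=(\boldsymbol x^B,\boldsymbol x^C)$ consists of a *box part* and a *relaxation part*, both boxes of the same dimension. In one dimension we write $\boldsymbol x^B=[\underline x,\overline x]$ and $\boldsymbol x^C=[\check x,\hat x]$. Inclusions, intersections and tuples (Cartesian products) of objects are taken part by part. The *enclosure* and the *cut* of $\mathscr X$ are
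$$\operatorname{Enc}\mathscr X=\boldsymbol x^B\cap\boldsymbol x^C,\qquad \mathscr X'=(\boldsymbol x^B,\operatorname{Enc}\mathscr X).$$
By convention, a result has relaxation part $\emptyset$ whenever its own enclosure, or that of an argument, is empty. Its box part is still computed from the box parts of the arguments.

For bounded scalar objects, the forward rules are
$$\mathscr X+\mathscr Y=(\boldsymbol x^B+\boldsymbol y^B,\ \boldsymbol x^C+\boldsymbol y^C),\tag{1}$$
$$\mathscr X\times\mathscr Y=\Big(\boldsymbol x^B\boldsymbol y^B,\ \big[\max\{\min\ell_{\underline x\underline y},\min\ell_{\overline x\overline y}\},\ \min\{\max\ell_{\overline x\underline y},\max\ell_{\underline x\overline y}\}\big]\cap\boldsymbol x^B\boldsymbol y^B\Big),\tag{2}$$
$$u(\mathscr X)=\Big(u(\boldsymbol x^B),\ \big[\check u(\operatorname{mid}(\check x,\hat x,x^{\min})),\ \hat u(\operatorname{mid}(\check x,\hat x,x^{\max}))\big]\cap u(\boldsymbol x^B)\Big).\tag{3}$$
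In (2), $\ell_{ab}(\xi,\eta)=b\xi+a\eta-ab$, and its extrema are taken over $\boldsymbol x^C\times\boldsymbol y^C$. In (3), mid is the median, and the data of Assumption 1 are those for $\boldsymbol x^B$. We write $\mathscr X-\mathscr Y$ for $\mathscr X+(-\mathscr Y)$.

Let $\mathscr D$ be the set of bounded objects on which the computational sequence can be evaluated with these rules, meaning that each library function receives a box part inside its domain. Membership in $\mathscr D$ depends on $\boldsymbol x^B$ alone. It implies $\boldsymbol x^B\subset D$, since by induction the box parts enclose the values of the factors.

**Definition 1** Objects $\mathscr X_1,\mathscr X_2$ are *coherent* if their box parts agree. In that case, for $\lambda\in[0,1]$, let
$$\operatorname{Conv}(\lambda,\mathscr X_1,\mathscr X_2)=(\boldsymbol x_1^B,\ \lambda\boldsymbol x_1^C+(1-\lambda)\boldsymbol x_2^C).$$
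A mapping $\mathscr F$ between objects is

- *inclusion monotonic* if it preserves $\subset$;
- *coherently concave* if coherent arguments have coherent images and $\mathscr F(\operatorname{Conv}(\lambda,\mathscr X_1,\mathscr X_2))\supset\operatorname{Conv}(\lambda,\mathscr F(\mathscr X_1),\mathscr F(\mathscr X_2))$;
- a *relaxation function* for $f$ if its domain is closed under coherence, it is coherently concave, and $x\in\operatorname{Enc}\mathscr X$ implies $f(x)\in\operatorname{Enc}\mathscr F(\mathscr X)$.

The undefined value NaN counts as an element of every box.

### 3.3 Tubes

Fix a convex set $P$ and an arbitrary set $\Omega\subset P\times\mathbb R^{n_i}$. A *quantity* is a function $w:\Omega\to\mathbb R^d$.

**Definition 2** A *tube* for $w$ is a set-valued mapping $W$ on $P$ whose graph $\{(p,\zeta):\zeta\in W(p)\}$ is convex and contains $(p,w(p,x))$ for all $(p,x)\in\Omega$.

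A family of objects $\mathscr W(p)$, $p\in P$, is *convex* if its box part is constant and its relaxation part has a convex graph. It *relaxes* $w$ if its box part is constant and contains $w(\Omega)$, and its relaxation part is a tube for $w$.

Thus, a family with constant box part is convex precisely when
$$\mathscr W(\lambda p_1+(1-\lambda)p_2)\supset\operatorname{Conv}(\lambda,\mathscr W(p_1),\mathscr W(p_2))\quad\text{for all }p_1,p_2\in P,\ \lambda\in[0,1].\tag{4}$$
The *image* of a set $S$ under a relation $K$ is $K[S]=\{\zeta:(\xi,\zeta)\in K\text{ for some }\xi\in S\}$.

**Lemma 1**

(a) *A constant convex set containing $w(\Omega)$ is a tube for $w$, and so is an intersection of tubes for $w$. The product of tubes for $v$ and $w$ is a tube for $(v,w)$.*

(b) *If $V$ is a tube for $v$ and the convex set $K$ contains $(v,w)(\Omega)$, then $p\mapsto K[V(p)]$ is a tube for $w$.*

*Proof* The graphs in (a) are intersections of convex sets or of cylinders over convex sets, and they contain the required points. The graph in (b) is the projection onto $(p,\zeta)$ of the convex set $\{(p,\xi,\zeta):\xi\in V(p),\ (\xi,\zeta)\in K\}$. This set contains $(p,v(p,x),w(p,x))$ for all $(p,x)\in\Omega$. □

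Consequently, cuts, tuples and components of relaxing families relax the corresponding quantities, and the intersection of two families that relax $w$ relaxes $w$. The convention on empty results is covered as well. The enclosure $E$ of a relaxing family is a tube, and emptying a tube $W$ wherever $E$ is empty amounts to projecting $W\times E$ onto its first factor. These facts are used below without further mention.

**Lemma 2** *If the bounded scalar families $\mathscr X$ and $\mathscr Y$ relax $v$ and $w$, then $\mathscr X+\mathscr Y$, $\mathscr X\times\mathscr Y$ and, when defined, $u(\mathscr X)$ relax $v+w$, $vw$ and $u(v)$, respectively.*

*Proof* The box parts are constant and contain the stated quantities. For the relaxation parts we apply Lemma 1.

In (1), the relaxation part is the image of $\boldsymbol x^C\times\boldsymbol y^C$ under the plane $\zeta=\xi+\eta$.

In (2), it is the intersection of the box part with the images of $\boldsymbol x^C\times\boldsymbol y^C$ under the four fixed half-spaces
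$$\zeta\ge\ell_{\underline x\underline y}(\xi,\eta),\qquad\zeta\ge\ell_{\overline x\overline y}(\xi,\eta),\qquad\zeta\le\ell_{\overline x\underline y}(\xi,\eta),\qquad\zeta\le\ell_{\underline x\overline y}(\xi,\eta).$$
These contain $(v,w,vw)$ because $vw-\ell_{ab}(v,w)=(v-a)(w-b)$ and $(v,w)\in\boldsymbol x^B\times\boldsymbol y^B$.

In (3), it is the intersection of the box part with the images of $\boldsymbol x^C$ under the epigraph of $\check u$ and the hypograph of $\hat u$ over $\boldsymbol x^B$. Both sets are convex and contain $(v,u(v))$. To verify this description, note that $\operatorname{mid}(\check x,\hat x,x^{\min})$ belongs to $\boldsymbol x^C$ and lies between $x^{\min}$ and every point of $\boldsymbol x^C$. If $\operatorname{Enc}\mathscr X\neq\emptyset$, it therefore belongs to $\operatorname{Enc}\mathscr X$ and minimizes the convex function $\check u$ there. The argument for $\hat u$ is symmetric. □

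## 4 Reverse McCormick propagation

In this section, the main theorem is proved for updates that preserve the invariant. This property is then checked for all updates considered in [12].

**Definition 3** A *reverse McCormick update* of a function $o$ is a mapping with $o^{\rm rev}(\mathscr A,\mathscr R)\subset\mathscr A$ such that $a\in\operatorname{Enc}\mathscr A$ and $o(a)\in\operatorname{Enc}\mathscr R$ imply $a\in\operatorname{Enc}o^{\rm rev}(\mathscr A,\mathscr R)$.

A mapping with $o^{\rm rev}(\mathscr A,\mathscr R)\subset\mathscr A$ is *admissible* if the following holds for all $P$, $\Omega$ and all quantities $a$: whenever bounded families $\mathscr A$ and $\mathscr R$ relax $a$ and $o(a)$, the family $o^{\rm rev}(\mathscr A,\mathscr R)$ relaxes $a$.

**Definition 4** ([12, Definition 22]) Let $\mathscr X\in\mathscr D$, and let $\mathscr R$ be any, possibly unbounded, object of dimension $n_o$. The *reverse McCormick propagation* $\mathscr F^{\rm rev}(\mathscr X,\mathscr R)$ is the final value of $(\mathscr V_1,\dots,\mathscr V_{n_i})$ in the following procedure.

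1. Set $(\mathscr V_1,\dots,\mathscr V_{n_i}):=\mathscr X$, and compute $\mathscr V_{n_i+1},\dots,\mathscr V_{n_f}$ by (1)–(3).
2. Set $\pi_o(\mathscr V):=\pi_o(\mathscr V)\cap\mathscr R$.
3. For $k=n_f,\dots,n_i+1$, set $\pi_k(\mathscr V):=o_k^{\rm rev}(\pi_k(\mathscr V),\mathscr V_k)$.

If an assignment selects an index twice, either value or their intersection may be kept. Steps 2 and 3 only shrink the $\mathscr V_k$, so all arguments in Step 3 are bounded. Define $F^{\rm rev}(x,r)=x$ if $F(x)=r$, and $F^{\rm rev}(x,r)=\mathrm{NaN}$ otherwise.

**Theorem 1** *Let Assumption 1 hold and let every $o_k^{\rm rev}$ be admissible. By Lemmas 3–5, this is the case if each of them is either a coherently concave, inclusion monotonic reverse McCormick update or one of the explicit updates (5)–(8). Then:*

(a) *$\mathscr F^{\rm rev}$ maps convex families to convex families;*

(b) *$\mathscr F^{\rm rev}$ is a reverse McCormick update of $F$;*

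(c) *$\mathscr F^{\rm rev}$ is a relaxation function for $F^{\rm rev}$ on the set of all $(\mathscr X,\mathscr R)$ with $\mathscr X\in\mathscr D$.*

Parts (b) and (c) contain Theorems 7 and 8 of [12].

*Proof* Let $\mathscr X(p)\in\mathscr D$ and $\mathscr R(p)$ be convex families on $P$, and choose
$$\Omega=\{(p,x):x\in\operatorname{Enc}\mathscr X(p),\ F(x)\in\operatorname{Enc}\mathscr R(p)\}.$$
Regard the factors as quantities on $\Omega$. Then $\mathscr X$ relaxes $x$, and $\mathscr R$ relaxes $\pi_o(v)$. By Lemma 2, each $\mathscr V_k$ relaxes $v_k$ after Step 1. This remains true after Step 2, which is an intersection. It remains true after each assignment in Step 3, by admissibility and $v_k=o_k(\pi_k(v))$. Hence $\mathscr F^{\rm rev}(\mathscr X,\mathscr R)$ relaxes $x$, which proves (a).

Taking $P$ to be a single point gives the enclosure property in (b). The inclusion $\mathscr F^{\rm rev}(\mathscr X,\mathscr R)\subset\mathscr X$ was noted above.

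The enclosure property in (c) follows from (b) when $F(x)=r$ and is vacuous otherwise. For coherent concavity, let $\mathscr Z_1,\mathscr Z_2$ be coherent arguments. Put $\mathscr Z(1)=\mathscr Z_1$, $\mathscr Z(0)=\mathscr Z_2$, and $\mathscr Z(\lambda)=\operatorname{Conv}(\lambda,\mathscr Z_1,\mathscr Z_2)$ for $0<\lambda<1$. This family is convex, since its graph is the convex hull of $(\{1\}\times\boldsymbol z_1^C)\cup(\{0\}\times\boldsymbol z_2^C)$. By (a) and (4), the images of $\mathscr Z_1$ and $\mathscr Z_2$ are coherent and
$$\mathscr F^{\rm rev}(\mathscr Z(\lambda))\supset\operatorname{Conv}(\lambda,\mathscr F^{\rm rev}(\mathscr Z_1),\mathscr F^{\rm rev}(\mathscr Z_2)).$$
This is the required inclusion, because $\mathscr Z(\lambda)=\operatorname{Conv}(\lambda,\mathscr Z_1,\mathscr Z_2)$ also at $\lambda\in\{0,1\}$ unless some $\boldsymbol z_j^C$ is empty. In that case the right-hand side has an empty relaxation part and there is nothing to show. □

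The next lemma is the usual composition argument of [7]. It is needed only for the abstract updates allowed in [12, Theorem 8].

**Lemma 3** *A coherently concave, inclusion monotonic reverse McCormick update is admissible.*

*Proof* Let $\mathscr Z=(\mathscr A,\mathscr R)$ relax $(a,o(a))$. The box part of $o^{\rm rev}(\mathscr Z)$ is constant by coherence, and $a(p,x)\in\operatorname{Enc}o^{\rm rev}(\mathscr Z(p))$ on $\Omega$ by Definition 3. Applying $o^{\rm rev}$ to (4) for $\mathscr Z$ gives
$$o^{\rm rev}(\mathscr Z(\lambda p_1+(1-\lambda)p_2))\supset o^{\rm rev}(\operatorname{Conv}(\lambda,\mathscr Z(p_1),\mathscr Z(p_2)))\supset\operatorname{Conv}(\lambda,o^{\rm rev}(\mathscr Z(p_1)),o^{\rm rev}(\mathscr Z(p_2))),$$
which is (4) for $o^{\rm rev}(\mathscr Z)$. □

### 4.1 Reverse updates of binary operations

The updates of [12, Sect. 5.1] are
$$+^{\rm rev}((\mathscr X,\mathscr Y),\mathscr R)=\big((\mathscr R-\mathscr Y)\cap\mathscr X,\ (\mathscr R-\mathscr X)\cap\mathscr Y\big),\tag{5}$$
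$$\times^{\rm rev}((\mathscr X,\mathscr Y),\mathscr R)=\big(\tilde{\mathscr X},\ \mathscr G(\tilde{\mathscr X},\mathscr R,\mathscr Y)\big),\qquad\tilde{\mathscr X}=\mathscr G(\mathscr Y,\mathscr R,\mathscr X).\tag{6}$$
Here, the Gauss–Seidel operator is
$$\mathscr G(\mathscr X,\mathscr R,\mathscr Y)=(\boldsymbol\gamma,\ \boldsymbol c\cap\operatorname{Enc}\mathscr Y),\qquad\boldsymbol c=\begin{cases}(\mathscr R'\times\frac1{\mathscr X'})^C&\text{if }0\notin\boldsymbol x^B,\\ \boldsymbol\gamma&\text{otherwise,}\end{cases}$$
where $\boldsymbol\gamma$ is the interval hull of $\{\eta\in\boldsymbol y^B:\xi\eta\in\boldsymbol r^B\text{ for some }\xi\in\boldsymbol x^B\}$. The last two cases of [12, Definition 23] have been merged, since $\boldsymbol\gamma=\boldsymbol y^B$ when $0\in\boldsymbol x^B\cap\boldsymbol r^B$.

**Lemma 4** *The updates (5) and (6) are admissible.*

*Proof* Both updates shrink their first argument. Let $\mathscr X$ and $\mathscr Y$ relax $v$ and $w$. If $\mathscr R$ relaxes $v+w$, then $\mathscr R-\mathscr Y$ relaxes $v$ and $\mathscr R-\mathscr X$ relaxes $w$ by Lemma 2. This settles (5).

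If $\mathscr R$ relaxes $vw$, then $\boldsymbol\gamma$ is constant and contains $w(\Omega)$. The case that defines $\boldsymbol c$ is the same for all $p$. In either case $\boldsymbol c$ is a tube for $w$; in the first, this follows from Lemma 2 and $w=(vw)(1/v)$. Hence $\mathscr G(\mathscr X,\mathscr R,\mathscr Y)$ relaxes $w$. Using this fact twice settles (6). □

### 4.2 Reverse updates of univariate functions

There are two updates in [12, Sect. 5.2]. For injective $u$ with $u^{-1}\in\mathscr L$,
$$u^{\rm rev}(\mathscr X,\mathscr R)=u^{-1}(\mathscr T)\cap\mathscr X,\qquad\mathscr T=(\mathscr R\cap u(\mathscr X))'.\tag{7}$$
As in [12], this formula presupposes that $\boldsymbol t^B$ lies in the domain of $u^{-1}$.

For $u(x)=x^n$ with $n$ even, let $\mathscr T=\big(\mathscr R\cap u(\mathscr X)\cap([0,\infty),[0,\infty))\big)'$ and
$$u^{\rm rev}(\mathscr X,\mathscr R)=\mathscr S\cap\mathscr X,\qquad\mathscr S=\begin{cases}\sqrt[n]{\mathscr T}&\text{if }\underline x\ge0,\\-\sqrt[n]{\mathscr T}&\text{if }\overline x\le0,\\ \big(\boldsymbol h,\ [-\hat t^{1/n},\hat t^{1/n}]\cap\boldsymbol h\big)&\text{otherwise.}\end{cases}\tag{8}$$
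Here, $\boldsymbol h$ is a reverse interval update: an interval determined by $\boldsymbol x^B$ and $\boldsymbol t^B$ that contains $\{\xi\in\boldsymbol x^B:\xi^n\in\boldsymbol t^B\}$. The result is empty if $\boldsymbol t^B$ is empty.

**Lemma 5** *The updates (7) and (8) are admissible.*

*Proof* Both updates shrink $\mathscr X$. Let $\mathscr X$ relax $v$ and let $\mathscr R$ relax $u(v)$. By Lemma 2, $\mathscr T$ relaxes $u(v)$. Lemma 2 now settles (7) and the first two cases of (8), in which $v=u^{-1}(u(v))$, $v=\sqrt[n]{v^n}$ and $v=-\sqrt[n]{v^n}$, respectively. Again, the case does not depend on $p$.

In the last case, $\boldsymbol h$ is constant and contains $v(\Omega)$. The interval $[-\hat t^{1/n},\hat t^{1/n}]$ is the image of $\boldsymbol t^C$ under the convex set $\{(\tau,\xi):\xi^n\le\tau\}$, which contains $(v^n,v)$. By Lemma 1, $\mathscr S$ relaxes $v$. □

This completes the proof of the main theorem.

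### 4.3 Inclusion monotonicity

Inclusion monotonicity is not part of the conclusion of [12, Theorem 8], and nothing else in this paper depends on this subsection. It is included because the property is also asserted in [12]. Some restriction is necessary, as the following example shows.

*Example 1* Let $\mathscr X_1=([1,4],[2,2])\subset\mathscr X_2=([0,4],[2,2])$ and $\mathscr Y=([1,2],[0,2])$. Rule (2), which is the product rule as printed in [12], gives $(\mathscr X_1\times\mathscr Y)^C=[1,4]\not\subset[2,4]=(\mathscr X_2\times\mathscr Y)^C$.

The remedy is to cut the arguments of (2). This changes nothing when the input satisfies $\boldsymbol x^C\subset\boldsymbol x^B$, since (1)–(3) preserve that inclusion. Lemma 2 and Theorem 1 hold with or without the cut.

**Proposition 1** *In addition to Assumption 1, suppose that*

(i) *$u(\boldsymbol x)$, $-\check u$ and $\hat u$ do not decrease when $\boldsymbol x$ is enlarged, and $\boldsymbol h$ is inclusion monotonic;*

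(ii) *negation, the reciprocal, even powers and roots use exact ranges, and negation and roots use their envelopes;*

(iii) *rule (2) is applied to $\mathscr X'$ and $\mathscr Y'$.*

*Then (1)–(3) and (5)–(8) are inclusion monotonic, and so is $\mathscr F^{\rm rev}$ when built from these or any other inclusion monotonic updates.*

*Proof* Sums, cuts, intersections and compositions preserve inclusions, as do the box parts of all rules. An image $K[S]$ grows with $K$ and $S$, so consider the sets in the proof of Lemma 2. The epigraph and the hypograph grow with $\boldsymbol x^B$ by (i). By (iii), the half-spaces may be restricted to $(\xi,\eta)\in\boldsymbol x^B\times\boldsymbol y^B$. There they read $\pm(\xi\eta-\zeta)\le|\xi-a|\,|\eta-b|$ for a corner $(a,b)$, so they also grow with the boxes. Thus (1)–(3), (5), (7) and each individual case of $\mathscr G$ and (8) are inclusion monotonic.

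The first two cases of (8) agree when $\boldsymbol x^B=\{0\}$. Apart from this, enlarging $\boldsymbol x^B$ can change the case only to the one marked "otherwise". It therefore suffices to show that, for the same arguments, that formula contains the others.

For $\mathscr G$ with $0\notin\boldsymbol x^B$, we have $\boldsymbol c\cap\boldsymbol y^B\subset(\boldsymbol r^B/\boldsymbol x^B)\cap\boldsymbol y^B=\boldsymbol\gamma$. For (8) with $\underline x\ge0$, the box part of $\sqrt[n]{\mathscr T}$ is $\{\xi\in\boldsymbol x^B:\xi^n\in\boldsymbol t^B\}\subset\boldsymbol h$ by (ii). Its relaxation part lies in this box part and in $[0,\hat t^{1/n}]$. The case $\overline x\le0$ is symmetric. □

## 5 Using reverse McCormick propagation in CSPs

Consider the constraints $G(z,p)\le0$ and $H(z,p)=0$ on a compact box $\boldsymbol x\times\boldsymbol p$, where $C=(G,H)$ is given by a computational sequence. Let $\boldsymbol n=(-\infty,0]^{n_g}\times\{0\}^{n_h}$, so that $X(p)=\{z\in\boldsymbol x:C(z,p)\in\boldsymbol n\}$. With $\mathscr C^{\rm rev}$ the reverse McCormick propagation of $C$, define
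$$\mathscr Y^0(p)=(\boldsymbol x\times\boldsymbol p,\ \boldsymbol x\times\{p\}),\qquad\mathscr Y^{k+1}(p)=\mathscr C^{\rm rev}(\mathscr Y^k(p),(\boldsymbol n,\boldsymbol n)).$$

**Theorem 2** *Let the hypotheses of Theorem 1 hold for $C$, and fix $k$ such that $\mathscr Y^k$ is defined. Let $\check X_i(p)$ and $\hat X_i(p)$ be the infimum and supremum of $z_i$ over the relaxation part of $\mathscr Y^k(p)$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Then $\check X$ is convex on $\boldsymbol p$, $\hat X$ is concave on $\boldsymbol p$, and $\check X(p)\le z\le\hat X(p)$ for all $z\in X(p)$.*

*Proof* The family $\mathscr Y^0$ is convex, and $(z,p)\in\operatorname{Enc}\mathscr Y^0(p)$ whenever $z\in X(p)$. By Theorem 1(a,b), both properties pass to $\mathscr Y^k$. The second gives the bounds. Taking the infimum and supremum of $z_i$ in (4) gives convexity and concavity. □

The case $k=1$ is [12, Theorem 9]. In that case any relaxation function for $C^{\rm rev}$ would serve, because $\mathscr Y^0$ satisfies (4) with equality and $C^{\rm rev}((z,p),C(z,p))=(z,p)$. The infinite values correspond to the empty outcome described after that theorem in [12], and they cannot be avoided.

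*Example 2* Let $H(z,p)=z^2-p$ and $\boldsymbol x=\boldsymbol p=[-1,1]$, with exact ranges and envelopes. Step 1 gives the output $([-1,2],[-p,1-p])$, so Step 2 yields an empty result for $p<0$. For $p\ge0$, update (5) assigns $([0,1],[p,p])$ to the factor $z^2$, and (8) gives $\hat X(p)=-\check X(p)=\sqrt p$. This function has no finite concave extension to $[-1,1]$.

## 6 Conclusion

The correctness of reverse McCormick propagation has been derived from the fact that intersections and projections of convex sets are convex. One invariant accounts for the forward rules, the reverse updates, empty results and repeated sweeps. For the explicit updates, the proof needs only valid bounds and relaxations of the library functions, and no monotonicity of these data. To justify an update for a new library function, it suffices to express it through convex sets that depend only on the boxes and contain the feasible values.

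## References

1. Benhamou, F., Older, W.J.: Applying interval arithmetic to real, integer, and boolean constraints. J. Logic Program. **32**(1), 1–24 (1997)
2. Benhamou, F., Goualard, F., Granvilliers, L., Puget, J.F.: Revising hull and box consistency. In: Proceedings of ICLP'99, pp. 230–244. MIT Press, Cambridge (1999)
3. Cao, H., Khan, K.A.: General convex relaxations of implicit functions and inverse functions. J. Glob. Optim. **86**, 545–572 (2023)
4. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: part I—convex underestimating problems. Math. Program. **10**, 147–175 (1976)
5. Robinson, S.M.: Regularity and stability for convex multivalued functions. Math. Oper. Res. **1**(2), 130–143 (1976)
6. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
7. Scott, J.K.: Reachability Analysis and Deterministic Global Optimization of Differential-Algebraic Systems. Ph.D. thesis, Massachusetts Institute of Technology (2012)
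8. Scott, J.K., Stuber, M.D., Barton, P.I.: Generalized McCormick relaxations. J. Glob. Optim. **51**(4), 569–606 (2011)
9. Stuber, M.D., Scott, J.K., Barton, P.I.: Convex and concave relaxations of implicit functions. Optim. Methods Softw. **30**(3), 424–460 (2015)
10. Tsoukalas, A., Mitsos, A.: Multivariate McCormick relaxations. J. Glob. Optim. **59**, 633–662 (2014)
11. Vu, X.H., Schichl, H., Sam-Haroud, D.: Interval propagation and search on directed acyclic graphs for numerical constraint solving. J. Glob. Optim. **45**(4), 499–531 (2009)
12. Wechsung, A., Scott, J.K., Watson, H.A.J., Barton, P.I.: Reverse propagation of McCormick relaxations. J. Glob. Optim. **63**, 1–36 (2015)
13. Ye, J., Scott, J.K.: Extended McCormick relaxation rules for handling empty arguments representing infeasibility. J. Glob. Optim. **87**, 57–95 (2023)
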